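\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{Ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Convex Learning of Tasks and their Structure\\ by Completing One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning several tasks together with the matrix that relates them leads to a non-convex problem. Ciliberto, Mroueh, Poggio and Rosasco showed that, for convex losses and convex coercive penalties, this problem is equivalent to a convex one, whose solutions are approached by a barrier method. We give a short, self-contained proof of both statements. The convex objective is the maximum of a concave quadratic, the non-convex objective is the value of the same quadratic at a critical point, and the critical point equation is the change of variables between the two problems. Completing the square once therefore gives convexity, equivalence and the behavior at singular matrices together. Convergence of the barrier method then follows from a single test point, with an explicit error bound. The barrier theorem needs the penalty to be lower semicontinuous; the original leaves this implicit, and we show that it cannot be omitted.
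\end{abstract}

\section{Introduction}

Related learning problems can often be solved from fewer examples when they are treated jointly. In kernel methods the relations among $T$ tasks are described by a positive semidefinite $T\times T$ matrix~\cite{micchelli04}, and several methods estimate this matrix along with the predictors~\cite{argyriou08,zhang10,dinuzzo11}. Ciliberto, Mroueh, Poggio and Rosasco~\cite{ciliberto15} placed these methods in one framework. Their main result has two parts: the joint problem has an equivalent convex formulation (their Theorem~3.1), and the minimizers of a barrier perturbation approach the solutions of that formulation (their Theorem~3.3).

The subject of this note is the proof. Its difficulty lies at singular structure matrices, where the pseudoinverse is discontinuous and the feasible set fails to be closed. In~\cite{ciliberto15} separate arguments treat the convexity of the feasible set, the convexity of the objective, the correspondence of minimizers and the blow-up at the boundary. We obtain all four from one computation. Its starting point, the expression of a matrix fraction as a supremum of affine functions, is well known~\cite{argyriou08,burke15}. The saving comes from using the coefficient matrix of the \emph{non-convex} problem as the variable of that supremum, so that evaluating the supremum already proves the equivalence. The same formula then replaces most of the proof of the barrier theorem.

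Sec.~\ref{sec:background} fixes the setting and Sec.~\ref{sec:main} states the results, numbered as in~\cite{ciliberto15}. Sec.~\ref{sec:previous} compares the argument with earlier ones. Complete proofs are in the Appendix.

\paragraph{Notation.} We write $S^n_+$ and $S^n_{++}$ for the symmetric positive semidefinite and positive definite $n\times n$ matrices. The pseudoinverse, range and Frobenius norm of $M$ are $M^\dagger$, $\ran(M)$ and $\|M\|_F$. We set $\cD=\R^{n\times T}\times S^T_+$ and $\cD^\circ=\R^{n\times T}\times S^T_{++}$, and abbreviate lower semicontinuous to l.s.c.

\section{Background}\label{sec:background}

A separable kernel is the product of a scalar kernel and a structure matrix $A\in S^T_+$. Let $K\in S^n_+$ be the Gram matrix of the scalar kernel on the training inputs; it may be singular. A predictor with coefficients $C\in\R^{n\times T}$ has training predictions $KCA$ and squared norm $\tr(AC^\top KC)$. Learning $C$ and $A$ from outputs $Y$ is the problem
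\begin{equation}\label{eq:Q}\tag{$\mathcal Q$}
\underset{(C,A)\in\cD}{\text{minimize}}\quad Q(C,A)=V(Y,KCA)+\lambda\tr(AC^\top KC)+F(A).
\end{equation}
As in~\cite{ciliberto15}, we assume throughout that $\lambda>0$, that the loss $V(Y,\cdot):\R^{n\times T}\to\R_+$ is convex, and that the penalty $F:S^T_+\to\R_+$ is convex and coercive (its sublevel sets are bounded). Neither needs to be differentiable.

We use the following elementary facts. A supremum of convex functions is convex, and a supremum of l.s.c.\ functions is l.s.c. A finite convex function is continuous on the interior of its domain. Finally, if $M$ is positive semidefinite, then
\begin{equation}\label{eq:psd}
\tr(X^\top MX)\ge0,\quad\text{with equality if and only if } MX=0.
\end{equation}

\section{Solving for the Tasks and their Structure}\label{sec:main}

\subsection{A Convex Formulation and its Barrier Approximation}

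\subsubsection{A Convex Problem Equivalent to \eqref{eq:Q}}

Let $\cC=\{(C,A)\in\cD \mid \ran(C^\top KC)\subseteq\ran(A)\}$ and consider
\begin{equation}\label{eq:R}\tag{$\mathcal R$}
\underset{(C,A)\in\cC}{\text{minimize}}\quad R(C,A)=V(Y,KC)+\lambda\tr(A^\dagger C^\top KC)+F(A).
\end{equation}
We put $R=+\infty$ on $\cD\setminus\cC$.

\begin{theorem}[\cite{ciliberto15}]\label{thm:equiv}
The set $\cC$ and the function $R$ are convex. Problems \eqref{eq:Q} and \eqref{eq:R} have the same optimal value. If $(C,A)$ solves \eqref{eq:R}, then $(CA^\dagger,A)$ solves \eqref{eq:Q}. If $(C,A)$ solves \eqref{eq:Q}, then $(CA,A)$ solves \eqref{eq:R}.
\end{theorem}

The proof rests on the functions
\begin{equation}\label{eq:L}
L_Z(C,A)=V(Y,KC)+\lambda\tr\!\big(2Z^\top KC-AZ^\top KZ\big)+F(A),\qquad Z\in\R^{n\times T}.
\end{equation}
They are convex in $(C,A)$ and concave quadratic in $Z$. The critical points in $Z$ are the solutions of $KC=KZA$, the value at such a point is $Q(Z,A)$, and the supremum over $Z$ is $R(C,A)$. One consequence of the equivalence is that $Q$ has no spurious local minima in the interior of its domain.

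\begin{corollary}[\cite{ciliberto15}]\label{cor:local}
A local minimizer of $Q$ that lies in $\cD^\circ$ minimizes $Q$ over $\cD$.
\end{corollary}

\subsubsection{Approaching \eqref{eq:R} with a Barrier}

For $\delta>0$, and with $\tr(A^{-1})=+\infty$ when $A$ is singular, consider
\begin{equation}\label{eq:S}\tag{$\mathcal S^\delta$}
\underset{(C,A)\in\cD}{\text{minimize}}\quad S^\delta(C,A)=R(C,A)+\lambda\delta^2\tr(A^{-1}).
\end{equation}
On $\cD^\circ$ this objective is $V(Y,KC)+\lambda\tr(A^{-1}(C^\top KC+\delta^2I_T))+F(A)$.

\begin{theorem}[\cite{ciliberto15}, with an error bound]\label{thm:barrier}
Problem \eqref{eq:S} has a minimizer for every $\delta>0$. If $F$ is l.s.c., then \eqref{eq:R} has a minimizer as well, and:
\begin{itemize}
\item[(a)] For $0<\delta\le1$, every minimizer $x$ of $S^\delta$ satisfies
\[
R(x)\le S^\delta(x)\le\min R+\delta\,\big(V(Y,0)+F(I_T)+\lambda T\big).
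\]
\item[(b)] If $\delta_m>0$, $\delta_m\to0$ and $(C_m,A_m)$ minimizes $S^{\delta_m}$, there are minimizers $(C^*_m,A^*_m)$ of $R$ with $\|C_m-C^*_m\|_F+\|A_m-A^*_m\|_F\to0$.
\end{itemize}
\end{theorem}

\begin{remark}[Lower semicontinuity]
This hypothesis is not written in~\cite{ciliberto15}, but (b) is false without it. Take $n=T=1$, $K=1$, $V(Y,z)=z^2$, $F(0)=1$ and $F(a)=a$ for $a>0$. Then $F$ is convex and coercive, $R>0$ everywhere, and $R(0,a)\to0$ as $a\downarrow0$. So \eqref{eq:R} has no minimizer. The theorem nevertheless describes the general case: as the proof shows, $S^\delta$ is unchanged when $F$ is replaced by its l.s.c.\ hull, so (a) and (b) always hold with that hull in place of $F$.
\end{remark}

\subsection{Block Coordinate Methods}

The two theorems do not depend on this subsection, which we include to complete the path from \eqref{eq:Q} to an algorithm. Fix $\delta>0$, start from $(C_0,A_0)\in\cD^\circ$, and update $C$ and $A$ in turn. Suppose that for some $\mu\ge0$, all $t$ and all $(C,A)\in\cD^\circ$,
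\begin{equation}\label{eq:steps}
\begin{aligned}
S^\delta(C_{t+1},A_t)&\le S^\delta(C,A_t)+\mu\|C-C_t\|_F^2,\\
S^\delta(C_{t+1},A_{t+1})&\le S^\delta(C_{t+1},A)+\mu\|A-A_t\|_F^2.
\end{aligned}
\end{equation}
Alternating minimization is the case $\mu=0$. For first order updates, \cite{ciliberto15} does not specify the step sizes, and we adopt the usual rule. Write the objective of the current block as $g+h$, with both terms convex and $h$ differentiable at the current value $u$. A proximal or projected gradient step returns the minimizer $u^+$ of
\[
m(v)=g(v)+h(u)+\langle\nabla h(u),v-u\rangle+\tfrac1{2\eta}\|v-u\|_F^2.
\]
We require $(g+h)(u^+)\le m(u^+)$, and $\eta\ge\eta_0$ for a fixed $\eta_0>0$. Since $h$ lies above its tangent plane, \eqref{eq:steps} then holds with $\mu=1/(2\eta_0)$.

\begin{corollary}\label{cor:bcd}
Under \eqref{eq:steps}, $S^\delta(C_t,A_t)\to\min S^\delta$, and every limit point of $(C_t,A_t)$ solves \eqref{eq:S}.
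\end{corollary}

\section{Earlier Proofs: Comparison and Discussion}\label{sec:previous}

\paragraph{Schur Complements.} The proof of Theorem~\ref{thm:equiv} in~\cite{ciliberto15} has four stages: a lemma identifying three ranges, a null space argument for the convexity of $\cC$, a description of the epigraph by Kronecker products and a generalized Schur complement, and a verification of the two changes of variables. It extends the analysis of~\cite{dinuzzo11} for the square loss and the Frobenius penalty. Jawanpuria et al.~\cite{jawanpuria15} instead diagonalize $K$ and quote the convexity of $w^\top A^\dagger w$. Here Lemma~\ref{lem:square} takes the place of all these stages, and no convexity result for matrix fractions is quoted.

\paragraph{Suprema of Affine Functions.} The shortest earlier route to convexity that we know writes the matrix fraction as a supremum. Argyriou, Evgeniou and Pontil~\cite{argyriou08} use it for feature learning, and Burke and Hoheisel~\cite[Theorem~4.1]{burke15} prove a general version. The equation for the maximizer appears in~\cite[Corollary~4]{burke17}, and a related primal--dual relation in~\cite{jawanpuria15}. These are the closest antecedents of Lemma~\ref{lem:square}, and we claim neither the formula nor a shorter proof of it. To reach Theorem~\ref{thm:equiv} by that route, one proves the formula, transfers it and its range condition through $K^{1/2}$, and then checks the changes of variables. With \eqref{eq:L} only the first of these steps is left. This is a modest gain in an already short argument; the larger gain is in the barrier theorem.

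\paragraph{Barrier Methods.} The barrier comes from~\cite{argyriou08}, and the only proof of Theorem~\ref{thm:barrier} for general penalties that we know is the one in~\cite{ciliberto15}. It follows eigenvectors along convergent sequences of matrices to show that $R$ blows up near infeasible points, and compares the infima over $\cC$ and $\cD^\circ$. It then uses joint convexity in $(C,A,\delta)$ and partial minimization to obtain continuity of the optimal value in $\delta$. None of these steps is needed here. The supremum that proves convexity also proves lower semicontinuity, and the optimal value is controlled by one point on the segment from a solution to $(0,I_T)$. Comparison with an interior point near a solution is a classical device for barrier methods~\cite{fiacco68}. The bound (a) is not stated in~\cite{ciliberto15}, although a linear bound can also be deduced from the convexity in $\delta$ noted there.

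\paragraph{Block Coordinate Methods.} In~\cite{ciliberto15}, convergence of the algorithm is obtained by citing Tseng~\cite{tseng01} and Razaviyayn, Hong and Luo~\cite{razaviyayn13}. Our proof of Corollary~\ref{cor:bcd} specializes their ideas and the two-block argument of Grippo and Sciandrone~\cite{grippo00}. It is given for completeness.

\section{Conclusions}

The non-convex and convex formulations of multi-task structure learning are two ways of evaluating one quadratic maximization. This observation proves their equivalence and handles singular structure matrices at the same time. What remains of the barrier theorem is a compact sublevel set and one application of convexity.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\subsection*{Equivalence of the Two Problems}

\begin{lemma}\label{lem:square}
With $L_Z$ as in \eqref{eq:L}, we have $R=\sup_Z L_Z$ on $\cD$. Moreover,
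\begin{equation}\label{eq:values}
R(CA,A)=Q(C,A)\ \text{ on }\cD,\qquad Q(CA^\dagger,A)=R(C,A)\ \text{ on }\cC.
\end{equation}
\end{lemma}

\begin{proof}
Fix $(C,A)\in\cD$. If $KC=KXA$, completing the square gives
\[
L_Z(C,A)=Q(X,A)-\lambda\tr\!\big(A(Z-X)^\top K(Z-X)\big).
\]
The trace is nonnegative and vanishes at $Z=X$, so
\begin{equation}\label{eq:critical}
KC=KXA\quad\Longrightarrow\quad\sup_Z L_Z(C,A)=Q(X,A).
\end{equation}
Let $P=I_T-A^\dagger A$ be the orthogonal projector onto $\ran(A)^\perp$, and let $\tau=\tr(PC^\top KCP)$. By \eqref{eq:psd} with $M=C^\top KC$, we have $\tau=0$ on $\cC$ and $\tau>0$ off $\cC$.
\begin{itemize}
\item If $\tau=0$, then $KCP=0$ by \eqref{eq:psd} with $M=K$. Thus \eqref{eq:critical} applies with $X=CA^\dagger$ and the supremum is $Q(CA^\dagger,A)$. This equals $R(C,A)$ because $A^\dagger AA^\dagger=A^\dagger$.
\item If $\tau>0$, then $AP=0$ gives $L_{tCP}(C,A)=L_0(C,A)+2\lambda\tau t$ for all real $t$. The supremum is $+\infty=R(C,A)$.
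\end{itemize}
This proves $R=\sup_ZL_Z$ and the second identity in \eqref{eq:values}. The first is \eqref{eq:critical} at the point $(CA,A)$ with $X=C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The trace term of $L_Z$ is linear in $(C,A)$, so each $L_Z$ is convex. Hence $R=\sup_ZL_Z$ is convex, and so is $\cC=\{R<+\infty\}$. By \eqref{eq:values}, the two maps in the statement send feasible points to feasible points of equal value. The optimal values therefore agree, and minimizers are sent to minimizers.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
By \eqref{eq:values}, the homeomorphism $(C,A)\mapsto(CA,A)$ of the open set $\cD^\circ$ sends a local minimizer of $Q$ to a local minimizer of $R$ of equal value. As $R$ is convex, that value is $\inf R=\inf Q$.
\end{proof}

\subsection*{Convergence of the Barrier Method}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
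We may assume that $F$ is l.s.c.\ in the first assertion too. Indeed its l.s.c.\ hull, whose epigraph is the closure of that of $F$, is nonnegative, convex and coercive. It agrees with $F$ on $S^T_{++}$, where $F$ is continuous, and so it defines the same $S^\delta$.

Adding to $C$ a matrix $N$ with $KN=0$ changes neither $R$ nor $S^\delta$, and hence does not change the distance to the set of minimizers of $R$. We may therefore work in the closed set $\cE=\{(C,A)\in\cD\mid\ran(C)\subseteq\ran(K)\}$.

\emph{Compactness.} The function $R=\sup_ZL_Z$ is l.s.c. So is $S^\delta$, since $\tr(A^{-1})$ tends to $+\infty$ at singular matrices. On a sublevel set $\{R\le s\}$ we have $F(A)\le s$, so $A\preceq aI_T$ for some $a>0$ independent of the point. Then
\[
s\ge L_{C/a}(C,A)\ge(\lambda/a)\tr(C^\top KC).
\]
In $\cE$ this bounds $C$, because $K$ is positive definite on its range. Thus $R$ and $S^\delta\ge R$ have compact sublevel sets in $\cE$. Both are finite at $(0,I_T)$, so both attain their minima.

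\emph{(a)} Let $x^*$ minimize $R$ and put $y=(1-\delta)x^*+\delta\,(0,I_T)$. The structure matrix of $y$ is $\succeq\delta I_T$, so its inverse has trace at most $T/\delta$. Since $R$ is convex and nonnegative,
\[
R(x)\le S^\delta(x)\le S^\delta(y)\le\min R+\delta R(0,I_T)+\lambda\delta T,
\]
where $R(0,I_T)=V(Y,0)+F(I_T)$.

\emph{(b)} By (a), $R(C_m,A_m)\to\min R$. The sequence, taken in $\cE$, therefore stays in a compact set, and its limit points minimize $R$ by lower semicontinuity. Hence its distance to the closed set of minimizers of $R$ tends to zero. Take $(C_m^*,A_m^*)$ to be a nearest point of that set.
\end{proof}

\subsection*{Convergence of the Block Updates}

\begin{proof}[Proof of Corollary~\ref{cor:bcd}]
Write $S=S^\delta$. The proof of Lemma~\ref{lem:square} does not use coercivity, and its case $K=C=I_T$, $V=F=0$ shows that $\tr(A^{-1})$ is convex. So $S$ is convex. It is also continuous on $\cD^\circ$ and, by the previous proof, l.s.c.\ on $\cD$. Thus the claim about limit points follows from the claim about values.

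Replacing each $C_t$ by $KK^\dagger C_t$ preserves the values of $S$. It also preserves \eqref{eq:steps}, as one sees by substituting $C+C_t-KK^\dagger C_t$ for $C$. So assume that the iterates lie in $\cE$.

Taking $(C,A)=(C_t,A_t)$ in \eqref{eq:steps} gives $S(C_t,A_t)\ge S(C_{t+1},A_t)\ge S(C_{t+1},A_{t+1})$. These values decrease to a limit $s$, and the points stay in a compact sublevel set of $S$ in $\cE$, which is contained in $\cD^\circ$. Along a subsequence, $(C_t,C_{t+1},A_t)\to(C',\bar C,\bar A)$. Then $S(C',\bar A)=S(\bar C,\bar A)=s$, and for every $(C,A)\in\cD^\circ$,
\[
s\le S(C,\bar A)+\mu\|C-C'\|_F^2,\qquad s\le S(\bar C,A)+\mu\|A-\bar A\|_F^2.
\]
Apply the first inequality at $C'+\theta(C-C')$, with $0<\theta\le1$. By convexity,
\[
0\le\theta\,\big(S(C,\bar A)-s\big)+\mu\theta^2\|C-C'\|_F^2.
\]
Dividing by $\theta$ and letting $\theta\downarrow0$ gives $S(C,\bar A)\ge s$ for all $C$. In the same way, $S(\bar C,A)\ge s$ for all $A$.

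Now fix $(C,A)\in\cD^\circ$ and let $(C^\theta,A^\theta)=(1-\theta)(\bar C,\bar A)+\theta(C,A)$. Then
\[
S(C^\theta,A^\theta)-S(C^\theta,\bar A)-S(\bar C,A^\theta)+S(\bar C,\bar A)=o(\theta),
\]
because the terms in $V$ and $F$ cancel and the trace term is differentiable on $\cD^\circ$. Together with convexity, this gives
\[
s+o(\theta)\le S(C^\theta,A^\theta)\le s+\theta\,\big(S(C,A)-s\big).
\]
Hence $S(C,A)\ge s$, that is, $s=\min S$.
\end{proof}

\end{document}
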